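# Sensor fusion as a reachability problem: statistical and computational limits of multi-view manifold learning in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several noisy sensors observing one latent manifold are expected to reveal more than any of them alone. We determine this gain for manifolds that may be highly folded, under high-dimensional Gaussian noise and up to logarithmic factors. With unlimited computation, a fixed number of views is no better at any point than the best of them. For efficient procedures, the answer is given by a directed graph. Each view has a local *resolution* and a local *capture radius*. One view points to another if its resolution is below the capture radius of the other at a single point of the manifold. We give a polynomial-time algorithm that resolves every view reachable in this graph, optimally and on the whole manifold, and we prove a matching lower bound for low-degree polynomials. The gain from fusion is therefore computational. It can be a power of the sample size, it multiplies along chains of sensors, and an overlap at one spot suffices to trigger it. As an application, we recover the noise-free multiview diffusion operator of Ding, Shen and Wu at vanishing signal-to-noise ratios.

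## 1. Introduction

Many experiments record one system with several sensors, each of which produces a high-dimensional and noisy *view*. The case for fusing the views is that together they should show structure that none shows alone. For nonlinear data, little is known about when this happens or how large the gain can be.

Kernel approaches to fusion include alternating diffusion [16, 22] and multiview diffusion maps [17]. Kernel methods under high-dimensional noise are studied in [5, 6, 8]. Our starting point is the work of Ding, Shen and Wu [4], who propose GRAB-MDM, a multiview diffusion map with one bandwidth per view. They analyze the common manifold model
$$
\mathbf y_i^\ell=\iota_\ell(x_i)+\sigma_\ell\boldsymbol\xi_i^\ell\in\mathbb R^{p_\ell},\qquad 1\le i\le n,\quad 1\le \ell\le \mathsf K, \tag{1.1}
$$
where the $x_i$ are sampled from a latent manifold $\mathcal M$ and each $\iota_\ell$ is an unknown embedding. Their robustness theorem assumes that each $\iota_\ell(\mathcal M)$ spans a subspace of fixed dimension and that the signal-to-noise ratio (SNR) of every view diverges. Each view then determines the manifold by itself, so no gain from fusion can appear.

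In this paper we keep (1.1), with Gaussian noise, and drop both hypotheses. A sensor may respond to very fine changes of the latent state, so that its image folds through a growing number of dimensions. Such a sensor carries precise information, but its energy is spread so thinly that no principal component stands out. We attach two length scales to each view, a resolution $\rho_\ell(x)$ and a capture radius $\kappa_\ell(x)$. We add a trivial view $0$ with $\rho_0\equiv1$, and draw an arrow $j\to\ell$ whenever $\rho_j(x)\le\kappa_\ell(x)$ for *some* $x$. Up to logarithmic factors in the signal strengths, we prove the following.

1. The best resolution of any estimator at $x$ is $\min_\ell\rho_\ell(x)$. Exhaustive search attains $\rho_\ell$ from view $\ell$ alone.
2. A polynomial-time algorithm attains, at *every* $x$, the minimum of $\rho_\ell(x)$ over the views reachable from $0$.
3. No low-degree polynomial of all the data improves on this value at any $x$.

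In Section 6 we give five views on a surface that together yield resolution $n^{-0.45}$ in polynomial time. The first alone yields $n^{-0.09}$, and low-degree polynomials extract no nontrivial resolution from the other four combined.

For one view with a constant length scale, our thresholds parallel those of Even, Giraud and Verzelen [9, 10] for Gaussian mixtures and of Mao, Wein and Zhang [19] for planted dense cycles. Computational benefits of several modalities were shown for constructed supervised tasks in [18, 14]. The closest result of this kind is that of Tabanelli, Mergny, Zdeborová and Krzakala [21], where a spiked matrix makes a correlated spiked tensor recoverable. Propagation from a seed is the mechanism of spatial coupling [15] and of community recovery on a known geometry [3]. Growing a net of clusters on an unknown manifold is used by Huang, Jiradilok and Mossel [12]; see [13] for recent rates for denoising a single array of distances. Coarse-to-fine refinement is familiar from cryo-electron microscopy [1]. What is new here, to our knowledge, is the reachability criterion, together with an algorithm and a lower bound that match it for any fixed number of nonlinear views.

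Section 2 describes the algorithm and Section 3 the model. Section 4 contains the main results, Section 5 applies them to GRAB-MDM, and Section 6 gives examples. All proofs are in the appendices.

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $n$ is large and
$$\zeta:=(\log n)^{-2}.$$
Constants $c,C$, and those implicit in $\asymp$, depend only on $\mathcal M$, $\mathsf K$ and the constant $L$ of Assumption 3.1. An event holds *with high probability* if, for each fixed $A$, its probability is at least $1-n^{-A}$ for large $n$, uniformly over the model and also conditionally on any value of $x_1$.

## 2. The proposed algorithm and neighborhood selection procedure

The algorithm uses the dimension $d$ of $\mathcal M$, the noise levels $\sigma_\ell$, and the constant $L$ and amplitudes $a_\ell$ of Assumption 3.1. It does not use the length scales of the views or the arrows between them.

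We first split the noise, a standard device (see, e.g., [2]). For each observation $\mathbf y$ of view $\ell$, draw independent $\boldsymbol\omega_1,\dots,\boldsymbol\omega_{4\mathsf K}\sim N(0,4\mathsf K\mathbf I)$ with average $\bar{\boldsymbol\omega}$. The vectors $(\mathbf y/\sigma_\ell+\boldsymbol\omega_k-\bar{\boldsymbol\omega})/\sqrt{4\mathsf K}$ share one signal and have independent standard Gaussian noises. The algorithm has $\mathsf K$ rounds. Each round uses four new copies, labeled R (reference), C (center), Q (query) and F (final).

When one view is under discussion we drop its index and work in these units. Its amplitude is then $a=a_\ell/(\sigma_\ell\sqrt{4\mathsf K})$, and we set
$$\beta:=\frac a{4L},\qquad b:=\frac{\beta^2}{16a}=\frac{a}{256L^2}.$$

### 2.1. Crawling along one view

For a nonempty $N\subset[n]$, let $Y_N$ be the matrix with rows $\mathbf y_t^{\rm R}$, $t\in N$, and let $H=Y_NY_N^\top-p\mathbf I$. For $\lambda>0$, let $P$ be the spectral projector of $H$ onto $(\lambda,\infty)$. Define the *local filter* and two thresholds by
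$$
B_{N,\lambda}:=H^{-1/2}PY_N,\qquad \lambda_0(m):=\zeta^{-3}\sqrt{pm},\qquad \lambda_1(m):=\max\{\lambda_0(m),\zeta^{2d+5}a^2m\},
$$
where $H^{-1/2}$ acts on the range of $P$. The filter is a local, rescaled form of the spectral projection of [23].

**Algorithm 1 (crawl).** The input is a *seed* $(i_1,N_1)$ with $i_1\in N_1\subset[n]$. At step $k=1,2,\dots$, do the following.

1. With $B_k=B_{N_k,\lambda_0(|N_k|)}$, compute for all $t\in[n]$
$$e_k(t)=\big(2a^2-2\langle B_k\mathbf y^{\rm C}_{i_k},B_k\mathbf y^{\rm Q}_t\rangle\big)_+^{1/2}.$$
For $q=1,2,3$, put $A_k^q=\{t:e_k(t)\le q\beta/3\}$.
2. Let the next center $i_{k+1}$ be the smallest index that lies in $\bigcup_{h\le k}A_h^2$, lies outside $\bigcup_{h\le k}A_h^1$, and has not yet been a center. Put $N_{k+1}=A_h^3$ for the first $h$ with $i_{k+1}\in A_h^2$. If there is no such index, stop and output $A_1^3,\dots,A_k^3$.

### 2.2. Passing neighborhoods between views

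**Algorithm 2 (fusion).** In each of the $\mathsf K$ rounds, do the following for every view.

1. Take as seeds all pairs $(i,\{i\})$ and $(i,[n])$. From the second round on, also take all pairs $(i,\{t:\hat{\mathsf d}^{j}_{it}\le u\})$, where $u\ge0$ and $\hat{\mathsf d}^j$ is the output of some view $j$ in the previous round.
2. Crawl from every seed. Let $\mathcal L$ consist of $[n]$ and all nonempty output sets.
3. With $B_N=B_{N,\lambda_1(|N|)}$, estimate the clean distances by
$$
\hat D_{ij}=\max_{N\in\mathcal L}\big(\|B_N(\mathbf y_i^{\rm F}-\mathbf y_j^{\rm F})\|-2\|B_N\|_F\log n\big)_+ .
$$
4. Call $(i,j)$ a *link* if $\hat D_{ij}\le b/2$, and put $\hat\eta_i=(|\{j:(i,j)\text{ is a link}\}|/n)^{1/d}$. For a link, set $\hat{\mathsf d}_{ij}=\hat\eta_i\hat D_{ij}/a$. For any other pair, let $\hat{\mathsf d}_{ij}$ be the length of a shortest path of links from $i$ to $j$, where the link $(u,v)$ has length $\hat\eta_u$.

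Output $\hat D^\ell$, converted back to the original units, and $\hat{\mathsf d}^\ell$ from the last round.

There are $O(\mathsf Kn^2)$ seeds and each crawl has at most $n$ steps. The running time is therefore polynomial in $n$ and $\sum_\ell p_\ell$.

**Remark 2.1.** In [4], the scale on which a view is smoothed comes from its own pairwise distances, up to a common factor. Here its first neighborhood is supplied by another view. Useless seeds do no harm, because each term in step 3 is, up to a factor $1+\zeta$, a lower bound on the clean distance.

## 3. The common manifold model and the fusion graph

### 3.1. The model and basic definitions

Let $\mathcal M$ be a smooth, closed, connected Riemannian manifold of dimension $d$ and diameter $1$. Write $\mathsf d$ for its geodesic distance and $\mathcal B(x,r)$ for its closed balls. Fix $L\ge3$.

**Assumption 3.1.** In (1.1), the $x_i$ are i.i.d. from a law $\mathsf P$ whose density with respect to the normalized volume lies in $[L^{-1},L]$. The $\boldsymbol\xi_i^\ell$ are standard Gaussian, independent of each other and of the $x_i$, and $p_\ell\ge n$. Each view has an *amplitude* $a_\ell>0$ and a $1$-Lipschitz *scale function* $\eta_\ell:\mathcal M\to(0,1]$ with $n\eta_\ell^d\ge n^{1/L}$. The map $\iota_\ell$ is $C^2$, and for all $x,x'$:

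- (a) $\|\nabla\iota_\ell(x)\|\le La_\ell/\eta_\ell(x)$ and $\|\nabla^2\iota_\ell(x)\|\le La_\ell/\eta_\ell(x)^2$;
- (b) $\|\iota_\ell(x)-\iota_\ell(x')\|\ge L^{-1}a_\ell\min\{\mathsf d(x,x')/\eta_\ell(x),1\}$;
- (c) $\|\iota_\ell(x)\|\le(1+\zeta)a_\ell$, and, unless $\min\eta_\ell\ge1/L$, also $\|\iota_\ell(x)\|\ge(1-\zeta)a_\ell$.

All of $\iota_\ell,a_\ell,\eta_\ell,\sigma_\ell,p_\ell$ may depend on $n$. Conditions (a) and (b) say that the sensor stretches a latent *patch* of radius $\eta_\ell(x)$ to size $a_\ell$ and keeps distinct patches apart. Any fixed embedding, as in [4], satisfies (a)–(c) with $\eta_\ell\equiv1$ and $L$ large. For folded views, (c) asks that all clean signals have nearly the same energy, as translates of a narrow pulse do. If $p_\ell<n$, our upper bounds apply after padding the view with pure noise coordinates.

Write $\mathsf d_{ij}=\mathsf d(x_i,x_j)$ and $D_{ij}^\ell=\|\iota_\ell(x_i)-\iota_\ell(x_j)\|$. Since the embeddings are unknown, latent distances can be recovered only up to distortion. We say that an estimate $\hat{\mathsf d}$ has *resolution* $r:\mathcal M\to(0,\infty)$ if
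$$
C^{-1}\big(\mathsf d_{ij}-r(x_i)\big)\le\hat{\mathsf d}_{ij}\le C\,\mathsf d_{ij}\qquad\text{for all }i,j. \tag{3.1}
$$

### 3.2. The fusion graph

**Definition 3.2.** Put $s_\ell=a_\ell^2/\sigma_\ell^2$ and
$$
J_\ell(x)=\frac{n\,\eta_\ell(x)^d s_\ell^2}{p_\ell},\qquad
\rho_\ell(x)=\frac{\eta_\ell(x)}{\sqrt{\min\{s_\ell,J_\ell(x)\}}},\qquad
\kappa_\ell(x)=\begin{cases}\eta_\ell(x)J_\ell(x)^{1/d},& s_\ell^2<p_\ell,\\ \infty,& s_\ell^2\ge p_\ell.\end{cases}
$$
Let $\rho_0\equiv1$. The *fusion graph* on $\{0,1,\dots,\mathsf K\}$ has an arrow $j\to\ell$, for $\ell\ge1$, if $\rho_j(x)\le\kappa_\ell(x)$ for some $x\in\mathcal M$. Let $\mathcal R\ni0$ be the set of vertices reachable from $0$, and put
$$
r_{\rm stat}(x)=\min_{0\le\ell\le\mathsf K}\rho_\ell(x),\qquad r_{\rm comp}(x)=\min_{\ell\in\mathcal R}\rho_\ell(x).
$$

To interpret $\kappa_\ell$, consider the Gram matrix of $m$ samples that include a whole patch. The patch contributes an eigenvalue of order $s_\ell n\eta_\ell^d$, while the noise fluctuates by $\sqrt{p_\ell m}$. The patch is thus visible when $m\lesssim n\kappa_\ell^d$, that is, when the search has been narrowed to a ball of radius $\kappa_\ell$. If $s_\ell^2\ge p_\ell$, individual inner products are already informative.

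**Assumption 3.3.** There is a number $\Lambda$ with $(\log n)^{8d+26}\le\Lambda\le n$ such that $J_\ell(x)\ge\Lambda^2$ for all $\ell$ and $x$.

This says that each view is above its information-theoretic threshold; see Remark B.2. A superscript $\pm$ indicates that an object of Definition 3.2 is computed with every $s_\ell$ replaced by $\Lambda^{\pm1}s_\ell$. Since $J_\ell^-\ge1$ and $p_\ell\ge n$, we have $s_\ell^-\ge1$, and hence
$$
\rho_\ell^+\le\rho_\ell^-\le\eta_\ell\le\kappa_\ell^-\le\kappa_\ell^+,\qquad \rho_\ell^-\le\Lambda^2\rho_\ell^+ . \tag{3.2}
$$

## 4. Statistical and computational analysis

Assumptions 3.1 and 3.3 are in force in Sections 4 and 5.

### 4.1. Upper bounds

**Theorem 4.1.** With high probability, the output of Algorithm 2 satisfies the following for every $\ell\in\mathcal R^-\setminus\{0\}$. The estimate $\hat{\mathsf d}^\ell$ has resolution $\rho_\ell^-$, and for all $i,j$,
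$$
(1-C\zeta)\min\Big\{D^\ell_{ij},\frac{a_\ell}{256L^2}\Big\}-C\zeta a_\ell\frac{\rho_\ell^-(x_i)}{\eta_\ell(x_i)}\ \le\ \hat D_{ij}^\ell\ \le\ (1+\zeta)D_{ij}^\ell. \tag{4.1}
$$
In particular, with $\hat{\mathsf d}^0=0$, the estimate $\max_{\ell\in\mathcal R^-}\hat{\mathsf d}^\ell$ has resolution $r^-_{\rm comp}$.

An arrow requires an inequality at one point only, while the conclusion holds everywhere. The reason is that neighboring patches overlap, so a learned patch serves as a seed for the next. Without a bound on computation, a view can find its own seed.

**Theorem 4.2.** For every $\ell\ge1$, there is an estimator based on view $\ell$ alone that, with high probability, satisfies (4.1) and has resolution $\rho_\ell^-$. It runs in time $n^{O(1+\Lambda p_\ell/s_\ell^2)}p_\ell$. Hence resolution $r_{\rm stat}^-$ is attainable.

### 4.2. Lower bounds

We rule out a much weaker goal than (3.1). Fix $x\in\mathcal M$ and $r\ge n^{-2/d}$. Let $\mathbb E_x$ denote expectation given $x_1=x$, and let $\phi=\mathbf 1\{\mathsf d_{12}\le r\}$. For a function $f$ of all the data, put
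$$
\operatorname{Cor}_{x,r}(f)=\frac{\mathbb E_x[f\phi]}{\sqrt{\mathbb E_x[f^2]\,\mathbb E_x[\phi]}} .
$$
Suppose that $\hat{\mathsf d}$ satisfies (3.1) with high probability, with resolution at most $r$ at $x$. Then $f=\mathbf 1\{\hat{\mathsf d}_{12}\le Cr\}$ satisfies $\phi\le f\le\mathbf 1\{\mathsf d_{12}\le(C^2+1)r\}$ with high probability, so $\operatorname{Cor}_{x,r}(f)\ge c$.

**Theorem 4.3.** Let $L\ge L_0(\mathcal M)$, and fix any admissible $\mathsf P$ and $(a_\ell,\eta_\ell,\sigma_\ell,p_\ell)_{\ell\le\mathsf K}$. There is a prior on $(\iota_1,\dots,\iota_{\mathsf K})$ that satisfies Assumption 3.1 with high probability, and under which the following hold for all $x\in\mathcal M$ and $r\ge n^{-2/d}$.

(i) Every square-integrable $f$ satisfies
$$\operatorname{Cor}_{x,r}(f)^2\le C\big(r/r^+_{\rm stat}(x)\big)^d+C\Lambda^{-1/2}.$$

(ii) Every polynomial $f$ of degree $\mathsf D\le c\Lambda^{1/5}$ in the coordinates of all the $\mathbf y_i^\ell$ satisfies
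$$\operatorname{Cor}_{x,r}(f)^2\le C\big(r/r^+_{\rm comp}(x)\big)^d.$$

By (3.2), Theorems 4.2 and 4.3(i) determine the statistical limit within a factor $\Lambda^2$. Theorems 4.1 and 4.3(ii) match within the same factor whenever $\mathcal R^-=\mathcal R^+$, that is, away from the parameters at which an arrow appears. We may take $\Lambda$ polylogarithmic. If the defining inequalities hold with polynomial margins, we may also take $\Lambda=n^{c}$, and then (ii) covers degrees up to a power of $n$.

**Remark 4.4.** Part (ii) is an unconditional statement about polynomials. Such bounds are the usual evidence of hardness for estimation problems [20], but they do not exclude every polynomial-time algorithm. The theorems also do not treat views for which $J_\ell$ is large on one part of $\mathcal M$ and below $1$ on another, or views whose scale depends strongly on direction.

## 5. Robustness of multiview diffusion for high-dimensional and noisy datasets

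We recall the operator of [4], for $\mathsf K\ge2$ and the Gaussian kernel. Let $\check{\mathbf K}^\ell(i,j)=\exp(-(D_{ij}^\ell)^2/\epsilon_\ell)$. Let $\check{\mathcal K}$ be the block matrix with zero diagonal blocks and off-diagonal blocks $\check{\mathbf K}^{j}\check{\mathbf K}^{\ell}$. The clean operator $\check{\mathcal A}$ is obtained by normalizing the rows of $\check{\mathcal K}$ to sum to one. Define $\hat{\mathcal K}$ and $\hat{\mathcal A}$ in the same way from the output $\hat D^\ell$ of Algorithm 2.

**Theorem 5.1.** Suppose that all views lie in $\mathcal R^-$ and that
$$a_\ell^2\max_x\big(\rho_\ell^-(x)/\eta_\ell(x)\big)^2\le\epsilon_\ell\le\zeta a_\ell^2 .$$
Let $\check\nu_k$ and $\hat\nu_k$ be the ordered eigenvalues of $\mathbf I-\check{\mathcal A}$ and $\mathbf I-\hat{\mathcal A}$. With high probability,
$$
\|\hat{\mathcal A}-\check{\mathcal A}\|_{\ell^\infty\to\ell^\infty}\le\frac C{\log n},\qquad |\hat\nu_k-\check\nu_k|\le\frac{C\check\nu_k}{\log n}+n^{-40}\quad\text{for all }k.
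$$

The SNR of [4] is of order $s_\ell/p_\ell$, and their Theorem 5.2 requires it to diverge. For fixed embeddings, Theorem 5.1 applies once it exceeds $(np_\ell)^{-1/2}$ by a polylogarithmic factor. The eigenvalue bound is relative, so it remains informative when the bandwidths are polynomially small.

## 6. Examples

Both examples have $d=2$ and follow by evaluating Definition 3.2.

### 6.1. A chain of sensors

Take five views with $p_\ell=n^2$ and constant scales, and choose $s_\ell$ so that $J_\ell=n^{0.1}$.

| View | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\kappa_\ell$ | $n^{0.01}$ | $n^{-0.08}$ | $n^{-0.17}$ | $n^{-0.26}$ | $n^{-0.35}$ |
| $\eta_\ell$ | $n^{-0.04}$ | $n^{-0.13}$ | $n^{-0.22}$ | $n^{-0.31}$ | $n^{-0.40}$ |
| $\rho_\ell$ | $n^{-0.09}$ | $n^{-0.18}$ | $n^{-0.27}$ | $n^{-0.36}$ | $n^{-0.45}$ |

The only arrows that increase the index are $0\to1\to\dots\to5$, so $r_{\rm comp}=r_{\rm stat}=n^{-0.45}$. Views 1 to 4 are statistically redundant, but the chain needs each of them. Without view 3 we have $r_{\rm comp}=n^{-0.18}$, and without view 1 we have $r_{\rm comp}=1$.

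### 6.2. An overlap at one spot

Pair view 5 with an auxiliary view having $p=n$ and $s=n^{0.36}$. If its scale is $\eta\equiv1$, it has no arrow to view 5, and $r_{\rm comp}=n^{-0.18}$.

Now let its scale be $\eta(x)=\max\{\mathsf d(x,x_0),n^{-0.18}\}$, so that its resolution is $n^{-0.18}\eta(x)$. Outside any fixed neighborhood of $x_0$, this is an improvement by a constant factor only. At $x_0$, however, it creates an arrow to view 5. Hence $r_{\rm comp}=n^{-0.45}$ on all of $\mathcal M$.

## Appendix A. Some technical preparation

Fix one view, work in the units of Section 2, and write $\mathbf v_i=\iota(x_i)$. In these units $a^2\asymp s$.

### A.1. Calculations on the manifold

On $\mathcal B(x,\eta(x)/2)$ the scale lies between $\eta(x)/2$ and $3\eta(x)/2$. Using (a) inside this ball and (c) outside it, we get
$$
\|\iota(x)-\iota(x')\|\le2La\,\mathsf d(x,x')/\eta(x)\qquad\text{for all }x,x'. \tag{A.1}
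$$
By (b),
$$
D_{ij}\le2\beta\quad\Longrightarrow\quad \mathsf d_{ij}\le L\eta(x_i)D_{ij}/a\le\eta(x_i)/2\ \text{ and }\ \eta(x_j)\asymp\eta(x_i). \tag{A.2}
$$
Chernoff's bound, applied to dyadic radii and to centers in a net, shows that with high probability
$$
|\{i:x_i\in\mathcal B(x,r)\}|\asymp nr^d\qquad\text{for all }x\text{ and all }(\log^2n/n)^{1/d}\le r\le1. \tag{A.3}
$$
Until the end of Appendix B.2 we condition on latent points satisfying (A.3).

Any two samples $i,j$ are joined by a chain of samples $i=u_0,\dots,u_m=j$ with
$$
D_{u_ku_{k+1}}\le b/4,\qquad \sum_{k<m}\eta(x_{u_k})\le C\big(\mathsf d_{ij}+\eta(x_i)\big). \tag{A.4}
$$
To see this, walk along a minimizing geodesic, taking a step of length $c\eta(w)$ from the current point $w$; the last step may be shorter. Replace each intermediate point $w$ by a sample within distance $c\eta(w)$. For small $c$, (A.1) gives the first bound. In the sum, each term but the last is comparable to its step length, and the last is at most $C(\eta(x_i)+\mathsf d_{ij})$.

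### A.2. The local filter

We use two standard Gaussian bounds [24]. If $G$ is an $m\times q$ standard Gaussian matrix, then with probability at least $1-2e^{-u^2}$,
$$
\|GG^\top-q\mathbf I\|\le C\big(\sqrt{q(m+u^2)}+m+u^2\big). \tag{A.5}
$$
If a matrix $B$ is independent of a standard Gaussian vector $\boldsymbol\xi$, then
$$
\|B\boldsymbol\xi\|\le\|B\|_F\log n \tag{A.6}
$$
except with probability $e^{-(\log n-1)^2/2}$. Thus polynomially many instances of (A.6) hold together with high probability.

Let $V_N$ be the matrix with rows $\mathbf v_t$, $t\in N$, and define
$$
\mathcal E_{N,\lambda}(\mathbf u)=\inf_{\mathbf c\in\mathbb R^N}\big\{\|\mathbf u-V_N^\top\mathbf c\|+\sqrt\lambda\|\mathbf c\|\big\}.
$$

**Lemma A.1.** With high probability, the following hold simultaneously for all nonempty $N\subset[n]$, all $\lambda\ge\lambda_0(m)$ with $m=|N|$, all $i,j\in[n]$ and all $\mathbf u\in\operatorname{span}(\mathbf v_i,\mathbf v_j)$. Here $B=B_{N,\lambda}$.

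1. $\|\mathbf u\|-3\mathcal E_{N,\lambda}(\mathbf u)\le\|B\mathbf u\|\le(1+\zeta^2)^{1/2}\|\mathbf u\|$.
2. $\|B\|_F^2\le5(ma^2/\lambda)(1+p/\lambda)$.
3. If $\mathcal E_{N,\lambda}(\mathbf v_i)\le\zeta^{1/3}a$, then $|\langle B\mathbf v_i,B\mathbf v_j\rangle-\langle\mathbf v_i,\mathbf v_j\rangle|\le C\zeta^{1/6}a^2$.

*Proof.* Let $\Pi$ project onto $\mathcal V=\operatorname{span}\{\mathbf v_t:t\in N\cup\{i,j\}\}$, which has dimension at most $m+2$. Write $Y_N=V_N+\Xi$ and $T=Y_N\Pi=V_N+\Xi\Pi$. Then
$$H=TT^\top+W,\qquad W=\Xi(\mathbf I-\Pi)\Xi^\top-p\mathbf I .$$
Apply (A.5) to $\Xi$ on $\mathcal V$ and on $\mathcal V^\perp$ with $u^2=m(\log n)^{3/2}$. Take a union bound over $m$ and over the at most $n^{m+2}$ choices of $(N,i,j)$. Since $m\le p$, both $\|W\|$ and $\|\Xi\Pi\|^2$ are at most $C\sqrt{pm}(\log n)^{3/2}$. Hence
$$
\|W\|\le\zeta^2\lambda,\qquad \|\Xi\Pi\|\le\zeta\sqrt\lambda. \tag{A.7}
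$$

On $\mathcal V$ we have $B=H^{-1/2}PT$. The squared norm of this matrix is $\|H^{-1/2}P(H-W)PH^{-1/2}\|\le1+\zeta^2$. This proves the upper bound in part 1 on all of $\mathcal V$.

For the lower bound, take any $\mathbf c$ and put $\mathbf w=T^\top\mathbf c\in\mathcal V$. Then $B\mathbf w=H^{1/2}P\mathbf c-H^{-1/2}PW\mathbf c$, and
$$\|H^{1/2}P\mathbf c\|^2\ge\mathbf c^\top H\mathbf c-\lambda\|\mathbf c\|^2\ge\|\mathbf w\|^2-2\lambda\|\mathbf c\|^2 .$$
Thus $\|B\mathbf w\|\ge\|\mathbf w\|-2\sqrt\lambda\|\mathbf c\|$, and so $\|B\mathbf u\|\ge\|\mathbf u\|-3\|\mathbf u-\mathbf w\|-2\sqrt\lambda\|\mathbf c\|$. Part 1 follows because $\|\mathbf u-\mathbf w\|\le\|\mathbf u-V_N^\top\mathbf c\|+\zeta\sqrt\lambda\|\mathbf c\|$.

By (A.7) and Weyl's inequalities, the rank of $P$ is at most the number of singular values of $V_N$ above $\sqrt\lambda/2$. This number is at most $4\|V_N\|_F^2/\lambda\le5ma^2/\lambda$. On the range of $P$ we have $BB^\top=\mathbf I+pH^{-1}$, which gives part 2.

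Finally, the quadratic form $(1+\zeta^2)\|\mathbf u\|^2-\|B\mathbf u\|^2$ is nonnegative on $\mathcal V$. Under the hypothesis of part 3, it is at most $C\zeta^{1/3}a^2$ at $\mathbf v_i$ by part 1, and at most $Ca^2$ at $\mathbf v_j$. The Cauchy–Schwarz inequality for this form gives part 3. ∎

Say that $N$ *surrounds* $i$ if it contains every sample in $\mathcal B(x_i,2\zeta\eta(x_i))$. Put $\lambda^*(x)=\zeta^{2d+4}a^2n\eta(x)^d$. Since $\sqrt{pn\eta^dJ}=sn\eta^d$ and $\Lambda\ge\zeta^{-4d-13}$,
$$
m\le Cn\eta(x)^dJ(x)/\Lambda^2\quad\Longrightarrow\quad\lambda_0(m)\le\lambda^*(x). \tag{A.8}
$$
By Assumption 3.3, this applies in particular when $m\le Cn\eta(x)^d$. In that case we also have $\lambda_1(m)\le\lambda^*(x)$.

**Lemma A.2.** If $N$ surrounds $i$ and $\lambda\le\lambda^*(x_i)$, then $\mathcal E_{N,\lambda}(\mathbf v_i)\le C\zeta^2a$. If the same hypotheses also hold for $j$, then $\mathcal E_{N,\lambda}(\mathbf v_j-\mathbf v_i)\le C\zeta D_{ij}$.

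*Proof.* The function $\mathcal E=\mathcal E_{N,\lambda}$ is a seminorm bounded by the Euclidean norm. Write $\eta=\eta(x_i)$. For $w\in\mathcal B(x_i,\zeta\eta)$, let $\mathbf c$ be the uniform probability vector on the samples in $\mathcal B(w,\zeta^2\eta)$. These samples lie in $N$. By (A.3), $\|\mathbf c\|^2\le C/(n\zeta^{2d}\eta^d)$, so $\sqrt\lambda\|\mathbf c\|\le C\zeta^2a$. With (A.1), this gives
$$\mathcal E(\iota(w))\le C\zeta^2a. \tag{A.9}$$
The first claim is the case $w=x_i$.

If $\mathsf d_{ij}\ge\zeta\eta$, then $D_{ij}\ge\zeta a/L$, and the second claim follows from the first. Otherwise put $\theta=\mathsf d_{ij}/(\zeta\eta)<1$. Extend a minimizing geodesic from $x_i$ to $x_j$ to length $\zeta\eta$, and call its endpoint $w$. Taylor's theorem and (a) give
$$\|(\mathbf v_j-\mathbf v_i)-\theta(\iota(w)-\mathbf v_i)\|\le C\theta\zeta^2a .$$
By (A.9), $\mathcal E(\mathbf v_j-\mathbf v_i)\le C\theta\zeta^2a$. By (b), $D_{ij}\ge\theta\zeta a/L$, which proves the claim. ∎

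## Appendix B. Proofs of results in Section 4

### B.1. Proof of Theorem 4.1

Call a seed $(i,N)$ *good* if $\mathcal E_{N,\lambda_0(|N|)}(\mathbf v_i)\le\zeta^{1/3}a$. A crawl may query the same noisy data polynomially many times, adaptively. We control this by counting possible transcripts, an idea from adaptive data analysis [7].

**Lemma B.1.** Suppose that the lower bound in (c) holds. Consider a crawl from a good seed that is independent of the copies C and Q. With high probability, for each $i\in[n]$ some output set $N$ satisfies $|N|\asymp n\eta(x_i)^d$ and surrounds every $j$ with $D_{ij}\le\beta/2$.

*Proof.* Condition on the seed and on the copy R, on the event of Lemma A.1. Call step $k$ *accurate* if $|e_k(t)-D_{i_kt}|\le\beta/20$ for all $t$.

*Consequences of accuracy.* If step $h$ is accurate, then
$$\{t:D_{i_ht}\le0.95\beta\}\subset A_h^3\subset\{t:D_{i_ht}\le1.05\beta\}.$$
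By (A.1)–(A.3), it follows that
$$
D_{i_ht}\le0.9\beta\quad\Longrightarrow\quad A_h^3\text{ surrounds }t\ \text{ and }\ |A_h^3|\asymp n\eta(x_t)^d. \tag{B.1}
$$
This applies to every $t\in A_h^2$. So if steps $1,\dots,k-1$ are accurate, then $(i_k,N_k)$ is good, by (A.8) and Lemma A.2.

Under the same hypothesis, the centers $i_1,\dots,i_{k-1}$ are pairwise at clean distance at least $\beta/4$, since each lies outside the earlier sets $A_h^1$. If $t\in A_h^3$, then $x_{i_h}\in\mathcal B(x_t,\eta(x_t)/2)$ by (A.2). By (A.1), the centers in this ball are $c\eta(x_t)$-separated. Comparing volumes, each $t$ belongs to at most $C_*$ of the sets $A_1^3,\dots,A_{k-1}^3$, where $C_*$ is a constant.

*Control of the noise.* The pair $(i_k,B_k)$ is determined before $\mathbf y_{i_k}^{\rm C}$ is read, because no index is a center twice. Hence (A.6) holds for all the pairs $(B_k,\boldsymbol\xi_{i_k}^{\rm C})$ with high probability.

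The vector $\mathbf y_t^{\rm Q}$ affects the crawl only through the *record* of $t$. The $k$-th entry of this record is the least $q$ with $t\in A_k^q$, or $\infty$ if there is none. Take any $\omega\in\{1,2,3,\infty\}^n$ with at most $C_*$ finite entries, and consider the modified crawl in which the record of $t$ is overwritten by $\omega$. Its filters $B_k^{t,\omega}$ are independent of $\boldsymbol\xi_t^{\rm Q}$. There are at most $n^2(3n+1)^{C_*}$ triples $(t,\omega,k)$. So with high probability (A.6) holds for all the pairs $(B_k^{t,\omega},\boldsymbol\xi_t^{\rm Q})$.

*Induction.* Work on these two events, and suppose that steps $1,\dots,k-1$ are accurate. For each $t$, its true record up to step $k-1$, padded with $\infty$, is an admissible $\omega$. For this $\omega$ we have $B_k^{t,\omega}=B_k$. Lemma A.1(2) gives $\|B_k\|_F^2\le10\zeta^3a^2$. Hence $\|B_k\boldsymbol\xi_{i_k}^{\rm C}\|$ and all the $\|B_k\boldsymbol\xi_t^{\rm Q}\|$ are at most $4\zeta a$.

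Since $(i_k,N_k)$ is good, Lemma A.1 now gives
$$\langle B_k\mathbf y_{i_k}^{\rm C},B_k\mathbf y_t^{\rm Q}\rangle=\langle\mathbf v_{i_k},\mathbf v_t\rangle+O(\zeta^{1/6}a^2).$$
By (c), $D_{i_kt}^2=2a^2-2\langle\mathbf v_{i_k},\mathbf v_t\rangle+O(\zeta a^2)$. Therefore $|e_k(t)-D_{i_kt}|\le C\zeta^{1/12}a$, and step $k$ is accurate.

*Coverage.* Every center lies in its own set $A_k^1$. So when the crawl stops, $\bigcup_kA_k^2=\bigcup_kA_k^1$. If $t\in A_k^1$ and $D_{tt'}\le\beta/5$, then $t'\in A_k^2$. By (A.4), the union is therefore all of $[n]$. Each $i$ thus has a center with $D_{i_ki}\le0.4\beta$, and (B.1) completes the proof. ∎

**Step 1: clean distances.** Suppose that in some round a view has a good seed that is independent of that round's copies C, Q and F. We show that (4.1) holds.

The list $\mathcal L$ has polynomial size and is independent of the copy F. By (A.6), for all $N\in\mathcal L$ and all $i,j$, the quantity inside the positive part in the definition of $\hat D_{ij}$ lies between
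$$\|B_N(\mathbf v_i-\mathbf v_j)\|-4\|B_N\|_F\log n\qquad\text{and}\qquad\|B_N(\mathbf v_i-\mathbf v_j)\| .$$
Lemma A.1(1) gives the upper bound in (4.1).

For the lower bound, fix $i$ and take $N$ from Lemma B.1. Lemma A.1(2) with $\lambda=\lambda_1(|N|)$ gives
$$
\|B_N\|_F^2\log^2n\le\frac{C\zeta^{-4d-11}a^2}{\min\{s,J(x_i)\}}\le C\zeta^2a^2\Big(\frac{\rho^-(x_i)}{\eta(x_i)}\Big)^2. \tag{B.2}
$$
If $D_{ij}\le\beta/2$, Lemmas A.1(1) and A.2 give $\|B_N(\mathbf v_i-\mathbf v_j)\|\ge(1-C\zeta)D_{ij}$, as required. If $D_{ij}>\beta/2$, then Lemma A.2, Lemma A.1(3) and (c) give
$$\langle B_N\mathbf v_i,B_N(\mathbf v_i-\mathbf v_j)\rangle=D_{ij}^2/2+O(\zeta^{1/6}a^2)\ge\beta^2/9 .$$
Hence $\|B_N(\mathbf v_i-\mathbf v_j)\|\ge\beta^2/(10a)$, and $\hat D_{ij}\ge b$ by (B.2) and (3.2). This proves (4.1).

If $\min\eta\ge1/L$, neither a seed nor the lower bound in (c) is needed. The set $N=[n]\in\mathcal L$ surrounds every sample and has $|N|\asymp n\eta^d$. So (B.2) holds, and Lemma A.2 applies to all pairs.

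**Step 2: latent distances.** We show that (4.1) implies resolution $\rho^-$. By (4.1) and (3.2), every pair with $D_{ij}\le b/4$ is a link, and every link has $D_{ij}<b$. Thus $\hat\eta_i\asymp\eta(x_i)$ by (A.1)–(A.3).

For a link, (A.1) gives $\hat{\mathsf d}_{ij}\le C\mathsf d_{ij}$, while (A.2) and (4.1) give $\mathsf d_{ij}\le C\hat{\mathsf d}_{ij}+C\zeta\rho^-(x_i)$.

For any other pair, $D_{ij}>b/4$, so $\eta(x_i)\le C\mathsf d_{ij}$ by (A.1). Then (A.4) gives $\hat{\mathsf d}_{ij}\le C\mathsf d_{ij}$. Conversely, every link $(u,v)$ has $\mathsf d_{uv}\le C\hat\eta_u$, so $\mathsf d_{ij}\le C\hat{\mathsf d}_{ij}$.

**Step 3: following the arrows.** We prove by induction on $h$ that every view within $h$ arrows of $0$, in the graph with superscript $-$, satisfies (4.1) in round $h$. Let $\ell$ be such a view. The seeds of round $h$ depend only on earlier copies, so by Step 1 it suffices to find a good one.

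If $\kappa_\ell^-=\infty$, then $\lambda_0(1)\le\zeta^{-3}s_\ell/\Lambda\le\zeta^2a^2$, and every seed $(i,\{i\})$ is good.

Otherwise there are a point $x$ and a vertex $j$ within $h-1$ arrows of $0$ such that $\rho_j^-(x)\le\kappa_\ell^-(x)$. Put $\eta_0\equiv1$. By (A.3), some sample $x_i$ lies within $\frac12\min\{\eta_j(x),\eta_\ell(x)\}$ of $x$, and then $\rho_j^-(x_i)\le C\kappa_\ell^-(x_i)$. By induction and Step 2, the estimate $\hat{\mathsf d}^j$ of round $h-1$ has resolution $\rho_j^-$. For $j=0$ this holds trivially with $\hat{\mathsf d}^0=0$.

With $C$ as in (3.1), the set $N=\{t:\hat{\mathsf d}^j_{it}\le C\eta_\ell(x_i)\}$ surrounds $i$. By (3.1) and (3.2), its samples lie within distance $C'\kappa_\ell^-(x_i)$ of $x_i$. Hence $|N|\le C''n\eta_\ell(x_i)^dJ_\ell(x_i)/\Lambda^2$. By (A.8) and Lemma A.2, the seed $(i,N)$ is good.

Every reachable view is within $\mathsf K$ arrows of $0$, so the theorem follows. ∎

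### B.2. Proof of Theorem 4.2

By the end of Step 1 above, we may assume the lower bound in (c). Let $k=\lceil\Lambda p/s^2\rceil$. Among all sets $N$ of size $k$, choose one that maximizes $\|\bar{\mathbf y}_N^{\rm R}\|$, where the bar denotes the average over $N$. Run steps 2–4 of Algorithm 2 once, with the seeds $(i,N)$, $i\in N$. These seeds depend only on the copy R, and Lemma A.1 is uniform over all sets. By Steps 1 and 2 above, it suffices to show that one of the seeds is good.

We have $\lambda_0(k)/k\le\zeta^{-3}s/\sqrt\Lambda\le\zeta^2a^2$. Apply the decomposition $H=TT^\top+W$ and (A.7) to the vector $\mathbf c=\mathbf 1/k$. Uniformly over sets of size $k$, this gives
$$\|\bar{\mathbf y}_N^{\rm R}\|^2-p/k=\mathbf c^\top H\mathbf c=\|\bar{\mathbf v}_N\|^2+O(\zeta^2a^2).$$
Since $k\le1+n\eta(x)^d/\Lambda$, any ball $\mathcal B(x,\zeta\eta(x))$ contains $k$ samples. By (A.1) and (c), their clean average has norm at least $(1-C\zeta)a$. So the maximizer also has $\|\bar{\mathbf v}_N\|^2\ge(1-C\zeta)a^2$, and
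$$\frac1k\sum_{i\in N}\|\mathbf v_i-\bar{\mathbf v}_N\|^2=\frac1k\sum_{i\in N}\|\mathbf v_i\|^2-\|\bar{\mathbf v}_N\|^2\le C\zeta a^2 .$$
Some $i\in N$ therefore has $\mathcal E_{N,\lambda_0(k)}(\mathbf v_i)\le C\zeta^{1/2}a\le\zeta^{1/3}a$. ∎

### B.3. Proof of Theorem 4.3

Normalize $\sigma_\ell=1$, so that $a_\ell^2=s_\ell$.

**Step 1: the prior.** Embed $\mathcal M$ isometrically in some $\mathbb R^{d'}$, and choose $C_0\ge1$ with $|x-x'|\le\mathsf d(x,x')\le C_0|x-x'|$. Given a $1$-Lipschitz function $\tau:\mathcal M\to(0,1]$, put $h=\tau/(100C_0)$. Choose a maximal set $Z$ such that the balls $\mathcal B(z,h(z))$, $z\in Z$, are disjoint, and call it a *$\tau$-net*.

By maximality, the balls $\mathcal B(z,3h(z))$ cover $\mathcal M$. So there is a Borel partition into *cells* with $\mathcal B(z,h(z))\subset Q_z\subset\mathcal B(z,3h(z))$. The cell containing $x$ lies in $\mathcal B(x,\tau(x)/10)$ and has probability $\asymp\tau(x)^d$. By comparison of volumes, the balls $\mathcal B(z,\tau(z)/25)$ have overlap bounded in terms of $\mathcal M$.

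For one view, take an $\eta$-net. Let $\chi:\mathbb R^{d'}\to[0,1]$ be smooth, equal to $1$ for $|u|\le3$ and to $0$ for $|u|\ge4$. Define
$$u_z(x)=\frac{x-z}{h(z)},\qquad \tilde\Psi(x)=\big(\chi(u_z(x))\,(1,u_z(x))\big)_{z\in Z},\qquad \Psi=\frac{\tilde\Psi}{\|\tilde\Psi\|}.$$
The block $\Psi_z$ is supported in $\mathcal B(z,\eta(z)/25)$, and $1\le\|\tilde\Psi\|\le C$. Hence $\Psi$ satisfies (a) with amplitude $1$ and a constant depending only on $\mathcal M$.

It also satisfies (b). Indeed, let $x\in Q_z$, so that the first coordinate of $\Psi_z(x)$ is at least some $c>0$. If the first coordinate of $\Psi_z(x')$ is below $c/2$, then $\|\Psi(x)-\Psi(x')\|\ge c/2$. Otherwise, at both points $u_z$ is the ratio of the remaining coordinates of $\Psi_z$ to the first, and so $|x-x'|/h(z)\le C\|\Psi(x)-\Psi(x')\|$.

The dimension of $\Psi$ is at most $Cn^{1-1/L}$. Set
$$\iota_\ell=\sqrt{s_\ell}\,U_\ell\Psi^\ell,$$
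where the $U_\ell$ are independent matrices with $p_\ell$ rows and i.i.d. $N(0,1/p_\ell)$ entries. By (A.5), all their singular values lie in $[1-\zeta,1+\zeta]$ with high probability. Assumption 3.1 then holds for $L\ge L_0(\mathcal M)$.

**Step 2: side information.** For part (i), let $\mathcal S=[\mathsf K]$ and $\delta=r_{\rm stat}^+$. For part (ii), let $\mathcal S=\mathcal R^+\setminus\{0\}$ and $\delta=r_{\rm comp}^+$. As a function of $\eta_\ell$, the resolution $\rho_\ell^+$ has slope at most $\max\{(s_\ell^+)^{-1/2},d(J_\ell^+)^{-1/2}\}\le1$ in absolute value. So $\delta$ is $1$-Lipschitz.

From now on, cells are those of a $\delta$-net. We reveal the cell $Q(x_i)$ of every sample. For $\ell\in\mathcal S$, we also reveal the columns of $U_\ell$ that belong to points $z$ of the $\eta_\ell$-net with $J_\ell(z)\ge s_\ell$. Primes mark the revealed parts of $U_\ell$ and $\Psi^\ell$, and double primes mark the hidden parts. Put
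$$\mu_\ell(w)=\sqrt{s_\ell}\,U_\ell'\Psi^{\ell\prime}(w),\qquad g_\ell(w,w')=\frac{s_\ell}{\sqrt{p_\ell}}\langle\Psi^{\ell\prime\prime}(w),\Psi^{\ell\prime\prime}(w')\rangle .$$
Given the revealed columns and the latent points, the clean signals are jointly Gaussian and independent across views. In view $\ell$ they have means $\mu_\ell(x_i)$ and covariance blocks $p_\ell^{-1/2}g_\ell(x_i,x_j)\mathbf I$. Each such block has Frobenius norm $|g_\ell(x_i,x_j)|$.

For $\ell\in\mathcal S$, let $\bar\mu_\ell$ and $\bar g_\ell$ be $\mu_\ell$ and $g_\ell$ minus their values at the corresponding cell centers. For $\ell\notin\mathcal S$, let $\bar\mu_\ell=\mu_\ell=0$ and $\bar g_\ell=g_\ell$. For cells $Q,Q'$, define
$$\alpha_\ell(Q,Q')=\sup_{w\in Q}\frac1{\mathsf P(Q')}\int_{Q'}|\bar g_\ell(w,w')|\,\mathsf P(dw').$$
Let $\Omega$ be the event that $\|U_\ell'\|\le2$ for all $\ell$. It has high probability and is independent of the latent points. We claim that on $\Omega$, with $\gamma=C/\Lambda$,
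$$
\|\bar\mu_\ell\|^2\le\gamma,\qquad \bar g_\ell^2\le\gamma,\qquad n\sum_{Q'}\mathsf P(Q')\,\alpha_\ell(Q,Q')^2\le\gamma\quad\text{for all }Q. \tag{B.3}
$$
For $\ell\in\mathcal S$, we claim moreover that the last bound holds with $\sup_{Q\times Q'}|\bar g_\ell|$ in place of $\alpha_\ell(Q,Q')$.

First let $\ell\in\mathcal S$, and drop the index. Then $\delta\le\eta/\sqrt{\Lambda\min\{s,J\}}\le\eta$. A cell that meets the support of $\Psi_z$ thus lies in $\mathcal B(z,\eta(z)/5)$. On this ball $\eta\asymp\eta(z)$ and $J\asymp J(z)$.

If $\mu$ is nonzero somewhere on $Q$, there is such a $z$ with $J(z)\ge s$. Hence $\|\bar\mu\|^2\le Cs\sup_Q(\delta/\eta)^2\le C/\Lambda$ on $Q$. If $g$ is nonzero somewhere on $Q\times Q'$, both cells meet the support of one $\Psi_z$ with $J(z)<s$. Hence, for any $w\in Q$,
$$\sup_{Q\times Q'}\bar g^2\le C\,\frac{s^2}{p}\cdot\frac1{\Lambda J(w)}=\frac{C}{\Lambda n\eta(w)^d}.$$
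All such $Q'$ lie in $\mathcal B(w,\eta(w))$, which has probability at most $C\eta(w)^d$. This proves the claims for $\ell\in\mathcal S$.

Now let $\ell\notin\mathcal S$, which occurs only in part (ii). No vertex of $\mathcal R^+$ has an arrow to $\ell$, so $\eta\le\kappa^+<\delta$ everywhere. In particular $\kappa^+$ is finite, and $g^2\le s^2/p<\Lambda^{-2}$. The function $g(w,\cdot)$ is supported in $\mathcal B(w,\eta(w)/10)$, on which $\delta\asymp\delta(w)$. Therefore
$$\alpha(Q,Q')\le C\frac s{\sqrt p}\sup_Q\Big(\frac{\eta}{\delta}\Big)^d .$$
The cells $Q'$ with $\alpha(Q,Q')\ne0$ have total probability at most $C\inf_Q\delta^d$. So the last expression in (B.3) is at most
$$C\sup_Q\frac{n\eta^{2d}s^2}{p\,\delta^d}=C\Lambda^{-2}\sup_Q\Big(\frac{\kappa^+}{\delta}\Big)^d\le C\Lambda^{-2}.$$
This proves (B.3).

Both parts of the theorem are trivial if $r>\delta(x)/2$, so assume $r\le\delta(x)/2$. All expectations below are conditional on $x_1=x$. Every cell meeting $\mathcal B(x,r)$ has probability $\asymp\delta(x)^d$. Hence
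$$
q:=\mathbb E[\phi\mid Q(x_2)]\le\bar q:=C(r/\delta(x))^d. \tag{B.4}
$$

**Step 3: proof of (i).** Let $\mathcal F$ be generated by the side information and by $x_3,\dots,x_n$. Let $\pi$ be the conditional expectation of $\phi$ given $\mathcal F$ and the data. By the Cauchy–Schwarz inequality,
$$\operatorname{Cor}_{x,r}(f)^2\le\mathbb E[\pi^2]/\mathbb E[\phi]=\mathbb E[\pi\mid\phi=1].$$
Let $P_w$ be the law of the data given $\mathcal F$ and $x_2=w$. Since $\mathbb E[\pi\mid\mathcal F]=q$ and $0\le\pi\le1$,
$$\mathbb E[\pi\mid\mathcal F,\phi=1]\le q+\sup_{w,w'\in Q(x_2)}\operatorname{TV}(P_w,P_{w'}).$$

For Gaussian laws with means $\mu,\mu'$ and covariances $\Sigma,\Sigma'\succeq\mathbf I$, the Kullback–Leibler divergence is at most $\frac12\|\mu-\mu'\|^2+\frac12\|\Sigma-\Sigma'\|_F^2$. Indeed, the covariance part of the symmetrized divergence equals $\frac12\operatorname{tr}\big(\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\big)$. So on $\Omega$,
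$$\operatorname{KL}(P_w\|P_{w'})\le C\sum_\ell\Big(\gamma+\sum_{j\ge3}\ \sup_{Q(x_2)\times Q(x_j)}\bar g_\ell^2\Big).$$
The points $x_3,\dots,x_n$ are independent of $x_2$. By (B.3), the right side has mean at most $C\gamma$ given $\phi=1$. Pinsker's and Jensen's inequalities now give $\operatorname{Cor}_{x,r}(f)^2\le\bar q+C\sqrt\gamma+\mathbb P(\Omega^c)$, which proves (i).

**Step 4: proof of (ii).** We use the bound of Schramm and Wein [20, Theorem 2.2], in the form of [10, Proposition 2.1]. Let $Y=S+\Xi$, where $\Xi$ is a standard Gaussian vector independent of $(\phi,S)$ and all moments are finite. Then every polynomial $f$ of degree at most $\mathsf D$ satisfies
$$
\mathbb E[f(Y)\phi]^2\le\Gamma\,\mathbb E[f(Y)^2],\qquad \Gamma=\sum_{|\mathbf m|\le\mathsf D}\frac{\operatorname{cum}(\phi,S_{\mathbf m})^2}{\mathbf m!}. \tag{B.5}
$$
Here $\mathbf m$ is a multi-index, $\operatorname{cum}$ is the joint cumulant, and $S_{\mathbf m}$ lists each coordinate of $S$ with the multiplicity given by $\mathbf m$. In [20] the target is a function of $S$. The general case follows on replacing $\phi$ by $\mathbb E[\phi\mid S]$.

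We apply (B.5) conditionally on the side information, with $S$ the vector of all clean signals. Under this conditioning the $x_i$ are independent. As in [10], we integrate out the Gaussian part of the signal first.

Let $\mu$ and $\Sigma$ be the mean and covariance of $S$ given the latent points. Put $G=(\mu,\Sigma/2)$ and $F_\theta=\langle G,(\theta,\theta^{\otimes2})\rangle$. As power series in $\theta$,
$$
\sum_{\mathbf m}\operatorname{cum}(\phi,S_{\mathbf m})\frac{\theta^{\mathbf m}}{\mathbf m!}
=\frac{\mathbb E[\phi e^{\langle\theta,S\rangle}]}{\mathbb E[e^{\langle\theta,S\rangle}]}
=\frac{\mathbb E[\phi e^{F_\theta}]}{\mathbb E[e^{F_\theta}]}
=\sum_{k\ge0}\frac1{k!}\big\langle\mathsf C_k,(\theta,\theta^{\otimes2})^{\otimes k}\big\rangle,
$$
where $\mathsf C_k=\operatorname{cum}(\phi,G,\dots,G)$ is the cumulant tensor with $k$ copies of $G$.

Give tensors the Euclidean norm, and give polynomials the norm $\|\sum c_{\mathbf m}\theta^{\mathbf m}\|^2=\sum\mathbf m!\,c_{\mathbf m}^2$. Then $\sqrt\Gamma$ is the norm of the part of the series of degree at most $\mathsf D$. A form $\langle A,\theta^{\otimes j}\rangle$ has norm at most $\sqrt{j!}\,\|A\|$. The $k$-th term on the right is a sum of $2^k$ forms with degrees in $[k,2k]$, and $\sqrt{(2k)!}/k!\le2^k$. Hence
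$$
\sqrt\Gamma\le\sum_{k\le\mathsf D}4^k\|\mathsf C_k\|,\qquad\text{and so}\qquad \Gamma\le2\sum_{k\le\mathsf D}32^k\|\mathsf C_k\|^2 . \tag{B.6}
$$

We have $\mathsf C_0=q$. For $k\ge1$, subtracting a constant from $G$ does not change $\mathsf C_k$, so we may build $G$ from $\bar\mu_\ell$ and $\bar g_\ell$. Split $G$ into orthogonal blocks $G_e$, indexed by edges $e=(\ell,\{i,j\})$ with $i=j$ allowed. The block $G_e$ holds the covariance entries of samples $i$ and $j$ in view $\ell$, and also the mean when $i=j$. It depends only on $(x_i,x_j)$. On $\Omega$ we have $\|G_e\|^2\le2\gamma$, and $\|G_e\|\le|\bar g_\ell(x_i,x_j)|$ if $i\ne j$. Moreover,
$$\|\mathsf C_k\|^2=\sum_{e_1,\dots,e_k}\|\operatorname{cum}(\phi,G_{e_1},\dots,G_{e_k})\|^2 .$$

A cumulant vanishes if its arguments split into two independent groups. So only sequences whose edges form a connected graph together with $\{1,2\}$ contribute. At the cost of a factor $k!\le\mathsf D^k$, we may assume that each edge meets $\{1,2\}$ or an earlier edge. Call an edge *fresh* if it brings in a new vertex. Write $Q_e$ and $Q_e'$ for the cells of its old and new endpoints.

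Expand the cumulant in moments. The absolute values of the coefficients sum to at most $(k+1)^{k+1}\le(4\mathsf D)^k$. In each moment, bound the edges that are not fresh by $\sqrt{2\gamma}$. Then integrate out the new vertices of the fresh edges in reverse order. Each such vertex appears neither in an earlier edge nor in $\phi$. This gives
$$\|\operatorname{cum}(\phi,G_{e_1},\dots,G_{e_k})\|\le(4\mathsf D)^k\,q\prod_{e\text{ fresh}}\alpha_{\ell(e)}(Q_e,Q_e')\prod_{e\text{ not fresh}}\sqrt{2\gamma}.$$

Square this bound and average over the cells of $x_3,\dots,x_n$, again in reverse order. By (B.3), a fresh edge contributes at most $\gamma/n$, and it can be chosen in at most $\mathsf K(\mathsf D+2)n$ ways. Any other edge contributes $2\gamma$ and can be chosen in at most $\mathsf K(\mathsf D+2)^2$ ways. Therefore
$$\mathbb E\big[\|\mathsf C_k\|^2\mathbf 1_\Omega\big]\le\mathbb E[q^2]\,(C\mathsf D^5/\Lambda)^k .$$
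For $\mathsf D\le c\Lambda^{1/5}$, (B.4) and (B.6) give $\mathbb E[\Gamma\mathbf 1_\Omega]\le4\mathbb E[q^2]\le4\bar q\,\mathbb E[\phi]$.

On $\Omega^c$, (B.5) holds trivially with $q$ in place of $\Gamma$. The Cauchy–Schwarz inequality over the side information then gives $\operatorname{Cor}_{x,r}(f)^2\le4\bar q+\mathbb P(\Omega^c)$. The last term is at most $n^{-2}\le r^d$, which proves (ii). ∎

**Remark B.2.** Suppose, in place of Assumption 3.3, that $J_\ell\le\Lambda^{-2}$ everywhere for every view. Use the same prior and reveal only $x_3,\dots,x_n$. For any $w,w'\in\mathcal M$, the divergence in Step 3 then has mean at most $C\sum_\ell\max J_\ell$. Averaging over $w,w'$ instead of taking a supremum gives $\operatorname{Cor}_{x,r}(f)^2\le Cr^d+C/\Lambda$ for every $f$. So $J_\ell\approx1$ is the information-theoretic threshold.

## Appendix C. Proof of Theorem 5.1

Work on the event of Theorem 4.1 and fix a view. The additive error in (4.1) is at most $C\zeta\sqrt\epsilon$, and $\epsilon\log n=o(a^2)$.

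If $D_{ij}^2\le100\epsilon\log n$, then (4.1) gives $|\hat D_{ij}^2-D_{ij}^2|/\epsilon\le C\zeta\log n=C/\log n$. Otherwise both $D_{ij}^2$ and $\hat D_{ij}^2$ exceed $50\epsilon\log n$. So, entrywise,
$$|\hat{\mathbf K}^\ell-\check{\mathbf K}^\ell|\le\frac C{\log n}\check{\mathbf K}^\ell+n^{-50},\qquad\text{and hence}\qquad|\hat{\mathcal K}-\check{\mathcal K}|\le\frac C{\log n}\check{\mathcal K}+n^{-48}.$$
Both block matrices are symmetric and nonnegative, with row sums at least $1$. Normalizing the rows gives the first claim.

The eigenvalues of $\mathbf I-\mathcal A$ are the min–max values of the quotient
$$\frac{\frac12\sum_{u,v}\mathcal K_{uv}(f_u-f_v)^2}{\sum_{u,v}\mathcal K_{uv}f_u^2}.$$
On passing from $\check{\mathcal K}$ to $\hat{\mathcal K}$, the numerator and the denominator each change by a factor $1+O(1/\log n)$ and an additive term $O(n^{-47}\|f\|^2)$. The denominator is at least $\|f\|^2$, so the second claim follows. ∎
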